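\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\orth}{orth}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Linear Layers Let SGD Learn Single- and Multi-Index Models\\ from Polynomially Fewer Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear layer placed in front of a two-layer ReLU network adds no new functions, yet it has been observed to improve generalization on data with low-dimensional structure. We prove that under one-pass stochastic gradient descent (SGD) the gain can be an arbitrarily large power of the dimension. For Gaussian inputs in dimension $d$ and a target with information exponent $k$, SGD on fully connected networks has been conjectured to need about $d^{k-1}$ samples. We consider a wide ReLU network with one orthonormal linear layer, initialized isotropically, with all layers trained together on the square loss. For $k\ge4$ it learns the whole degree-$k$ part of any single-index target from $\tilde O(d^\kappa)$ samples, where $\kappa=k(2k-1)/(3k-2)<2k/3+1/7$. A bounded number of further linear layers learns the rest of the target to any fixed accuracy. With early stopping of the linear layer, the same sample size explains a constant fraction of any multi-index target. From a structured initialization, unconstrained SGD learns every single-index target with $k\ge3$ from $\tilde O(d^{k/2})$ samples, which matches the correlational statistical query lower bound. Without the linear layer, SGD with the correlation loss or with small outputs needs $\tilde\Omega(d^{k-1})$ samples at every polynomial width, even with adaptive step sizes.
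\end{abstract}

\section{Introduction}\label{sec:intro}

A basic difficulty in explaining why depth helps is that a deeper network usually differs from a shallow one in two ways. It represents more functions, and it is trained in a different parameterization. Parkinson, Ongie and Willett \cite{POW} separated these effects by placing linear layers in front of a single ReLU layer, which leaves the function class unchanged. They proved that global minimizers of the weight decay objective are then close to single- or multi-index models. In their experiments, gradient-trained networks with linear layers needed far fewer samples than two-layer networks. They left open whether any gain in generalization can be proved, and what a concrete optimizer does in this architecture. Together these problems ask:
\textbf{Can depth that adds no expressivity reduce the number of samples that SGD needs?}

In this paper we answer this question for Gaussian multi-index models. Their difficulty is measured by the \emph{information exponent} $k$, the lowest degree of a polynomial that correlates with the label. One-pass SGD on a single neuron needs $\tilde\Theta(d^{k-1})$ samples \cite{BGJ}. Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM} conjectured that the same law governs fully connected networks of polynomial size. We show that \textbf{one linear layer lowers the exponent to about $2k/3$ from an isotropic initialization, and to $k/2$ from a structured one.}

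The first of these results rests on a cooperation between layers. The ReLU layer fits the faint trace of the target that survives a random projection. This fit is useless for prediction. However, the gradient of the linear layer sums over all ReLU units, and so it responds to the fit as a whole. It rotates the projection toward the target, which strengthens the trace, and the process accelerates.

\paragraph{Contributions}
All results concern finite networks, discrete steps, and one fresh sample per step. The link function is unknown. Specifically, this paper:
\begin{itemize}
\item Proves that joint SGD on all layers, from an isotropic initialization, learns the degree-$k$ part of every single-index model from $\tilde O(d^\kappa)$ samples, where $\kappa=\frac{k(2k-1)}{3k-2}$ and $k\ge4$. Further linear layers learn the entire link (Theorem~\ref{thm:single} and Corollary~\ref{cor:deep}).
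\item Shows that the same sample size reduces the risk by a constant for every multi-index model with exponent $k$ (Theorem~\ref{thm:multi}).
\item Gives an initialization from which unconstrained SGD learns every single-index model with $k\ge3$ from $\tilde O(d^{k/2})$ samples (Theorem~\ref{thm:opt}).
\item Proves a $\tilde\Omega(d^{k-1})$ lower bound for the corresponding training rules without a linear layer (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{center}
\begin{tabular}{lcccc}
\toprule
Exponent of $d$ in the sample size & general $k$ & $k=4$ & $k=6$ & $k=10$\\
\midrule
No linear layer (lower bound) & $k-1$ & 3 & 5 & 9\\
Linear layer, isotropic initialization & $\kappa$ & 2.8 & 4.13 & 6.79\\
Linear layer, structured initialization & $k/2$ & 2 & 3 & 5\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}

\paragraph{Linear layers}
The low-rank bias of depth has mostly been studied through global minimizers \cite{POW,Jacot,OP,CLLR}. Arora et al.\ \cite{ACH} showed that linear layers act as a preconditioner in linear models. Bietti, Bruna and Pillaud-Vivien \cite{BBP} introduced the kind of dynamics we use, in which a subspace moves on the Grassmannian while a nonparametric link is fitted. They analyze the population gradient flow, with a subspace of the true dimension and an infinitely fast link. Our gain comes from a subspace of dimension about $d^{2/3}$. In this regime the link is dominated by sampling noise and lags behind the subspace. Zhu et al.\ \cite{ZDDF} show that the gradients of a kernel regressor can reveal the central subspace before the regressor predicts well. Their regressor works in the ambient dimension, where fitting degree $k$ takes about $d^k$ samples.

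\paragraph{The $d^{k-1}$ barrier}
Ben Arous, Gheissari and Jagannath \cite{BGJ} identified this threshold for spherical SGD, and it reappears in analyses of two-layer networks \cite{ABM}. Barzilai and Shamir \cite{BS} prove it for unconstrained SGD, both for narrow networks and for wide two-layer networks with fixed outer weights and the correlation loss. Theorem~\ref{thm:lower} follows their random walk viewpoint. It allows arbitrary adaptive outer weights and step sizes, which our comparison requires. The correlational statistical query bound is lower, at $d^{k/2}$ \cite{DLS}.

\paragraph{Ways around the barrier}
Reusing samples \cite{LOSW} or taking large steps \cite{TME} implicitly transforms the labels, which can lower $k$ to the \emph{generative exponent} \cite{DPLB}. This gives nothing for labels with two values, since every function of such a label is affine. The rate $d^{k/2}$ is attained by explicitly smoothing the loss \cite{DNGL}, by perturbing the weights \cite{CWLYW}, by averaging Langevin iterates \cite{WDL}, and by spectral methods \cite{DPLB,DLB}. Ding et al.\ \cite{DGLF} reach it for even-order tensor PCA with a matrix parameterization, and specially wired networks can emulate arbitrary algorithms \cite{AS}. Our structured initialization builds the smoothing idea of \cite{ADGM,BCR,DNGL} into a ReLU network. Our isotropic result uses none of these devices. For two-valued labels, we know of no earlier guarantee below $d^{k-1}$ for one-pass SGD on the unmodified square loss of an isotropically initialized network.

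\subsection{Outline}
Section~\ref{sec:def} describes the networks, the data and the training rule. Section~\ref{sec:ie} defines the information exponent and the overlap. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their limits. The appendices contain all proofs.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm of a vector, matrix or tensor, and $\|\cdot\|$ for the Gaussian $L^2$ norm of a function. The ReLU is $[t]_+=\max\{t,0\}$. All limits are taken as $d\to\infty$. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a factor of the form $C\log^Cd$; all three may change from line to line. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$. Throughout,
\[
\eta=(\log d)^{-A}
\]
for a sufficiently large constant $A$. The factors $\Lambda$ never depend on $A$, so that $\Lambda\sqrt\eta=o(1)$.

\section{Problem Formulation}\label{sec:def}

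We consider networks with a linear layer $W\in\R^{D\times d}$ followed by $K$ ReLU units:
\begin{equation}\label{eq:net}
f(x)=h(Wx),\qquad h(z)=\frac1{\sqrt K}\sum_{j=1}^K a_j[u_j\cdot z+b_j]_+ .
\end{equation}
This is the architecture of \cite{POW} with $L=3$ layers. Replacing $W$ by a product of $J$ matrices gives $L=J+2$. In every case $f$ is also a two-layer network, with inner weights $W^\top u_j$.

The input is $x\sim\cN(0,I_d)$. The label $y$ depends on $x$ only through $V^\top x$, where $V\in\R^{d\times r}$ is unknown and has orthonormal columns. When $r=1$ we write $v$ for $V$. The law of $(V^\top x,y)$ does not depend on $d$, and $\PP(|y|>t)\le Ce^{-t^c}$. The target and the excess risk are
\[
f^*(x)=\E[y\mid x]=g(V^\top x),\qquad \cR(f)=\|f-f^*\|^2 .
\]

\subsection{Training all layers together}

Our main training rule is one-pass SGD with two constant step sizes, in which the rows of $W$ are kept orthonormal. Let $\orth(B)=(BB^\top)^{-1/2}B$.

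\begin{definition}[Joint SGD]\label{def:sgd}
Draw $W$ uniformly among matrices with orthonormal rows, each $u_j$ uniformly on the unit sphere, and each $b_j$ uniformly on $[-1,1]$, all independently. Set $a=0$. At step $t$, draw a fresh sample, let $\cL_t=\frac12(y_t-f(x_t))^2$, and update simultaneously
\[
(a,u,b)\leftarrow(a,u,b)-\eta\nabla_{(a,u,b)}\cL_t,\qquad
W\leftarrow\orth\big(W-\gamma\,\nabla_W\cL_t\,(I-W^\top W)\big).
\]
\end{definition}

The second update is Riemannian SGD on the Grassmannian. For $D=1$ it is the spherical SGD of \cite{BGJ}. We write $f_t,h_t,W_t,a_t$ for the state after $t$ steps.

\section{Information exponent and overlap}\label{sec:ie}

Let $H_\ell(z)$ be the normalized Hermite tensor of order $\ell$. The map $B\mapsto\ip{B,H_\ell}$ is an isometry from symmetric tensors into $L^2$, different orders are orthogonal, and $\ip{u^{\otimes\ell},H_\ell(z)}=H_\ell(u\cdot z)$ for unit vectors $u$. We assume that $\E y=0$ and $g\ne0$, and we expand $g=\sum_\ell\ip{T_\ell,H_\ell}$.

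\begin{definition}[Information exponent \cite{BGJ}]
The information exponent is the least $k$ with $T_k\ne0$.
\end{definition}

\begin{definition}[Overlap]
The overlap of the linear layer is $M=WV\in\R^{D\times r}$.
\end{definition}

Suppose that $W$ has orthonormal rows. The singular values of $M$ are then the cosines of the principal angles between the row space of $W$ and the central subspace. The part of the target visible to the ReLU layer is
\begin{equation}\label{eq:mehler}
\E[y\mid Wx=z]=\sum_{\ell\ge k}\ip{M^{\otimes\ell}T_\ell,H_\ell(z)} .
\end{equation}
For a random $W$ the overlap has order $\rho=\sqrt{D/d}$, so the visible part has norm of order $\rho^k$.

\section{The sample complexity of SGD with linear layers}\label{sec:main}

\subsection{Isotropically initialized networks pass the $d^{k-1}$ barrier}\label{sec:iso}

In this subsection $k\ge4$, the width satisfies $K\ge d^{C_K}$ for a sufficiently large constant $C_K=O(k)$, and
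\begin{equation}\label{eq:params}
\kappa=\frac{k(2k-1)}{3k-2},\qquad D=\lceil d^{\kappa/k}\rceil,\qquad
\gamma=\eta D^{-k}\rho^{2-2k},\qquad n=\lceil C_0D^k/\eta\rceil=\tilde O(d^\kappa).
\end{equation}

\begin{theorem}[Single-index models]\label{thm:single}
Let $r=1$ and $\varepsilon>0$. If $C_0$ is a sufficiently large constant, then with probability $1-o(1)$ joint SGD satisfies
\[
|W_nv|\ge1-\varepsilon\qquad\text{and}\qquad \cR(f_n)\le\sum_{\ell>k}|T_\ell|^2+\varepsilon .
\]
\end{theorem}

The value of $\kappa$ comes from balancing two costs. The ReLU layer needs $D^k$ samples to fit degree $k$ in dimension $D$. Its fit then pulls on the overlap with a force of order $\rho^{2k-1}$. The overlap must double before the gradient noise, which accumulates to $\gamma\sqrt{dn}$, displaces $W$. This takes $d\rho^{4-4k}$ samples. The two costs agree when $D=d^{\kappa/k}$.

After this run the layer $W$ has shrunk the dimension polynomially while keeping almost all of $v$. The step can therefore be repeated.

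\begin{corollary}[More linear layers learn the whole link]\label{cor:deep}
Let $r=1$ and $\varepsilon>0$. There is a number $J$, independent of $d$, with the following property. Run joint SGD $J$ times, each time on the output of the linear layers trained so far and with \eqref{eq:params} evaluated at that dimension, and keep only the new linear layer. Then fit the outer weights of a fresh ReLU layer of polynomial width by averaged SGD. This uses $\tilde O(d^\kappa)$ samples, and for large $d$ it gives $\cR\le\varepsilon$ with probability at least $1-\varepsilon$.
\end{corollary}

For multi-index models we need no assumption on the tensor $T_k$.

\begin{theorem}[Multi-index models]\label{thm:multi}
Let $r\ge1$. Run joint SGD, and stop updating $W$ once $|W_t-W_0|\ge1/2$. There are constants $C_0$ and $c>0$ such that, with probability $1-o(1)$,
\[
\cR(f_n)\le\|f^*\|^2-c .
\]
\end{theorem}

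\begin{example}
For $y=H_k(v\cdot x)$ plus Gaussian noise, one linear layer reaches any fixed accuracy. For the Gaussian parity $y=\operatorname{sign}\prod_{i\le k}(v_i\cdot x)$, which has $r=k$ and exponent $k$, Theorem~\ref{thm:multi} gives a constant correlation with the label. When $k=10$, both use fewer than $d^{6.8}$ samples in place of $d^9$.
\end{example}

The proofs are in Appendix~\ref{app:iso}. They also apply if the update of $W$ uses the correlation loss $-y_tf(x_t)$.

\subsection{A structured initialization reaches the exponent $k/2$}

We now remove the orthonormality constraint and choose the initialization more carefully. Let $D=d$, $\delta=d^{-1/4}$ and $B=\log^2d$. Put $\sigma(t)=\sqrt{k!}\,H_k(t)\,\psi(t/B)$, where $\psi$ is a fixed smooth function supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Draw a uniform unit vector $e$, and initialize
\begin{equation}\label{eq:init}
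W=I,\qquad u_j\sim\cN(\delta e,I/d),\qquad b_j\sim U[-B,B],\qquad
a_j=\pm\frac{2B\,\sigma''(-b_j)}{d^{2k}\delta^{k}\sqrt K},
\end{equation}
with one common sign. Apart from that sign, the initialization depends on the target only through $k$.

\begin{theorem}\label{thm:opt}
Let $r=1$, $k\ge3$ and $K\ge d^{4k}$. If $k$ is even, let the sign in \eqref{eq:init} be that of $T_k$. Train $W$ alone by unconstrained one-pass SGD on the square loss, with step size $\eta\,\delta^{k-2}d^{2k-1}$, until $|W-I|\ge1/\delta$. Then train $a$ alone by $d$ steps of averaged SGD with step size $\eta$. With probability $1-o(1)$, this uses $\tilde O(d^{k/2})$ samples and gives $\cR=o(1)$.
\end{theorem}

For even $k$ one can try both signs. The exponent $k/2$ matches the correlational statistical query lower bound \cite{DLS}. For two-valued labels it also matches the general statistical query and low-degree lower bounds \cite{DPLB}. The proof is in Appendix~\ref{app:opt}.

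\subsection{Separation from networks without a linear layer}

Now delete $W$ from \eqref{eq:net}, so that $u_j\in\R^d$, and train the $u_j$ instead.

\begin{definition}[Neuronwise SGD]\label{def:neuron}
A one-pass training rule is \emph{neuronwise} if the direction $\hat u=u_j/|u_j|$ of each unit evolves as
\[
\hat u_{t+1}\ \propto\ \hat u_t+\beta_t\,(y_t-o_t)\,P_tx_t .
\]
Here $P_t$ is either always $I$ or always $I-\hat u_t\hat u_t^\top$, and $o_t$ is any number with $|o_t|\le d^{-k/2}$. The coefficient $\beta_t$ may be any function of the entire past and of $\hat u_t\cdot x_t$ with $|\beta_t|\le\exp(d)$.
\end{definition}

This covers plain and spherical SGD, on the correlation loss or on the square loss with small outputs. The outer weights, biases, step sizes and weight decay may evolve in any way.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $k\ge3$ and $K\le d^{O(1)}$. Suppose that each initial direction is uniformly distributed, with any dependence between units. There is a constant $C$ such that, for any neuronwise rule, with probability $1-o(1)$ the following hold for all $t\le d^{k-1}/\log^Cd$:
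\[
\max_j|V^\top\hat u_j|\le\frac{\Lambda}{\sqrt d},\qquad
\cR(f_t)\ge\|f^*\|^2-\frac{\Lambda}{d^{k/2}}\cdot\frac1{\sqrt K}\sum_j|a_j||u_j| .
\]
In particular, $\cR(f_t)\ge\|f^*\|^2-o(1)$ if the $|u_j|$ stay below a fixed power of $\log d$ and $a$ is trained from $|a_0|\le1$ by stable SGD on the square loss. Stable means that the step size is at most $1$ and at most $|\nabla_af(x_t)|^{-2}$.
\end{theorem}

Thus no unit gets noticeably closer to the target than a random one. The theorem covers the two-layer counterparts of both upper bounds: the results of Section~\ref{sec:iso} hold with the correlation loss on $W$, and the first stage of Theorem~\ref{thm:opt} has outputs below $d^{-k}$. The ratio of sample sizes is $d^{k-1-\kappa}$ in the first case and $d^{k/2-1}$ in the second, up to logarithms. The proof is in Appendix~\ref{app:lower}.

\section{Discussion, Limitations, and Future Directions}\label{sec:disc}

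Parkinson et al.\ \cite{POW} suggested that linear layers might improve the constants in the generalization rates of global minimizers. For SGD, linear layers improve the exponent of the dimension. This effect is separate from the representation cost, since our algorithms use no weight decay. Theorem~\ref{thm:single} also shows that the lower bound conjectured in \cite{ABM} does not extend to networks with an orthonormal first layer. Because of that constraint, it is not a counterexample to the literal conjecture.

Several limitations remain. The inputs are Gaussian, and the hyperparameters depend on $k$. The widths are large polynomials, so we save samples and make no claim about running time. For $r>1$ we learn a constant fraction of the target, and we do not treat directions that first appear above degree $k$. Theorem~\ref{thm:lower} does not cover two-layer networks whose inner weights follow the square loss with outputs of order one. Finally, we do not know whether $\kappa$ is the best exponent from an isotropic initialization, or whether such an initialization gains anything when $k=3$.

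\appendix

\section{Preliminary Lemmas}

We use two standard facts. By Gaussian hypercontractivity \cite{Janson}, a scalar or vector-valued polynomial of bounded degree exceeds $\Lambda$ times its $L^2$ norm with probability $d^{-\omega(1)}$. By \cite[Theorem 3.4]{Pinelis}, a Hilbert-space martingale whose increments are bounded by $b$, and whose conditional variances sum to at most $s^2$, stays below
\begin{equation}\label{eq:mart}
C(s\sqrt x+bx)\quad\text{with probability at least }1-2e^{-x}.
\end{equation}
We take $x=\log^2d$ unless stated otherwise.

For the initialization of Definition~\ref{def:sgd}, let $\phi(z)=K^{-1/2}([u_j\cdot z+b_j]_+)_{j\le K}$. Define $\Phi:\R^K\to L^2$ by $\Phi a=a\cdot\phi$, and put $\Sigma=\Phi^*\Phi$. Then $\tr\Sigma\le2$, and $|\phi(z)|$ has sub-Gaussian tails by Jensen's inequality.

\begin{lemma}\label{lem:rf}
Fix an integer $q\ge1$, let $p=4q+4$, and let $\Pi$ be the projection onto polynomials of degree at most $p$. If $K\ge D^{3p}$, then with probability $1-o(1)$ as $D\to\infty$ the following hold.
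\begin{enumerate}
\item[(a)] For all $a$, both $(I-\Pi)\Phi a$ and its gradient have $L^2$ norm at most $D^{-q}|a|$.
\item[(b)] For all $\ell\le p$ and all unit vectors $w_i$, we have $|\Phi^*\ip{w_1\otimes\dots\otimes w_\ell,H_\ell}|\le CD^{-\ell/2}$.
\item[(c)] For every polynomial $P$ of degree $\ell\le q$ there is a vector $a$ with $|a|\le CD^{\ell/2}\|P\|$ and $\|\Phi a-P\|\le o(1)\|P\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[t+b]_+=\sum_\ell c_\ell(b)H_\ell(t)$. Since the ReLU is $1$-Lipschitz, $\sum_\ell\ell c_\ell(b)^2\le1$.

(a) The quadratic form $\|\nabla(I-\Pi)\Phi a\|^2$ has entries $K^{-1}\sum_{\ell>p}\ell c_\ell(b_i)c_\ell(b_j)(u_i\cdot u_j)^\ell$. These are at most $|u_i\cdot u_j|^p/K$ in absolute value. The expected squared Frobenius norm of the form is therefore at most $1/K+CD^{-p}$. By Markov's inequality its operator norm is at most $D^{-2q}$. The Poincar\'e inequality gives the bound on the function.

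(b) The operator $\Phi\Phi^*$ is an average of $K$ independent rank-one operators of norm at most $2$. By Chebyshev's inequality it is within $D^{-p}$ of its mean in Hilbert--Schmidt norm. At the given function, the quadratic form of the mean equals $\E c_\ell(b)^2\,\E\prod_i(u\cdot w_i)^2\le CD^{-\ell}$.

(c) It suffices to treat $P=\ip{B,H_\ell}$ with $B$ symmetric. We have $c_i=c_0^{(i)}/\sqrt{i!}$, and $c_0''$ is the Gaussian density. Hence $c_0,\dots,c_p$ are linearly independent on $[-1,1]$, and some bounded $\varphi$ satisfies $\E[\varphi(b)c_i(b)]=\mathbf 1\{i=\ell\}$ for $i\le p$. With $z\sim\cN(0,I_D)$, let
\[
\omega_B(u)=(\ell!)^{-1/2}\,\E\big[\,|z|^\ell\ip{B,H_\ell(z)}\ \big|\ z/|z|=u\,\big].
\]
Then $\E[\omega_B(u)u^{\otimes\ell}]=(\ell!)^{-1/2}\E[\ip{B,H_\ell(z)}z^{\otimes\ell}]=B$. Cauchy--Schwarz gives $\E\omega_B^2\le CD^\ell|B|^2$ and $|\omega_B|\le CD^\ell|B|$.

Set $a_j=K^{-1/2}\varphi(b_j)\omega_B(u_j)$. Then $\E\,\Pi\Phi a=P$ and $\E|a|^2\le CD^\ell|B|^2$. The linear map $B\mapsto\Pi\Phi a$ and the quadratic form $B\mapsto|a|^2$ are averages of $K$ independent terms. Their deviations from their means have expected squared Hilbert--Schmidt norm at most $CD^{6\ell}/K=o(1)$. Part (a) bounds the remainder $(I-\Pi)\Phi a$.
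\end{proof}

The next lemma is the usual online-to-batch bound.

\begin{lemma}\label{lem:outer}
Let $\phi$ be any fixed feature map with $\E|\phi|^4\le d^{O(1)}$ and $\PP(|\phi|>\Lambda)=d^{-\omega(1)}$, and let $\cR(a^*\cdot\phi)=O(1)$. Run $n'$ steps of SGD with step size $\eta$ from $|a_0|\le1$, where $(1+|a^*|)^2/\eta^2\le n'\le d^{O(1)}$. For each fixed $\varepsilon>0$, the average iterate $\hat a$ satisfies $\PP(\cR(\hat a\cdot\phi)>\varepsilon)\le\cR(a^*\cdot\phi)/\varepsilon+o(1)$.
\end{lemma}

\begin{proof}
Let $\phi_t$ be the feature vector at step $t$. Expanding the square gives
\begin{equation}\label{eq:regret}
|a_{t+1}-a^*|^2\le|a_t-a^*|^2+\eta(y_t-a^*\cdot\phi_t)^2-\eta(1-\eta|\phi_t|^2)(y_t-a_t\cdot\phi_t)^2 .
\end{equation}
Skip all samples with $|\phi_t|>\Lambda$ or $|y_t|>\Lambda$. This changes the run with probability $o(1)$ and keeps the iterates polynomially bounded, so the skipped samples contribute $o(1)$ to each expected loss. Summing \eqref{eq:regret}, taking expectations and using convexity gives $\E\cR(\hat a\cdot\phi)\le\cR(a^*\cdot\phi)+o(1)$. Now apply Markov's inequality.
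\end{proof}

\section{Proofs of the Results in Section~\ref{sec:iso}}\label{app:iso}

Take $q=100k$ and $K\ge D^{3p}$. We condition on an initialization that satisfies Lemma~\ref{lem:rf} and $M_0^\top M_0=\rho^2(I+o(1))$, which has probability $1-o(1)$. Put
\[
\lambda=\eta D^{-k},\qquad\chi=\rho^{k-1},\qquad\text{so that}\qquad\lambda=\gamma\chi^2,\qquad n=\lceil C_0/\lambda\rceil\le d^k.
\]
Since $D^{3k-2}\ge d^{2k-1}$, we have
\begin{equation}\label{eq:num}
\gamma^2dn\le2C_0\eta,\qquad D^{1-k/2}\le d^{-1/10}\rho^k,\qquad D^{-k}\le\chi/d .
\end{equation}
The middle inequality uses $\frac{k^2-4k+2}{6k-4}\ge\frac1{10}$, which holds for $k\ge4$. Unless stated otherwise, $c$ and $C$ depend only on $k$, $r$, the tail bound and a lower bound on $|T_k|$. The symbols $\Lambda$, $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters, but the power of $\log d$ in $\Lambda$ depends only on $k$ and the tail bound.

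Let $f_M=\sum_{\ell=k}^p\ip{M^{\otimes\ell}T_\ell,H_\ell}$ and $F(M)=\Phi^*f_M$. Along the actual trajectory $M_t$, define denoised outer weights by
\[
\bar a_0=0,\qquad\bar a_{t+1}=\bar a_t+\eta\Gamma_t,\qquad\Gamma_t=F(M_t)-\Sigma\bar a_t .
\]
We track the quantities
\[
\alpha_t=D^{-k/2}|\bar a_t|,\quad\Psi_t=\ip{\bar a_t,F(M_t)},\quad Q_t=\tfrac12\|\Phi\bar a_t\|^2,\quad\cE_t=\Psi_t-Q_t,\quad S_t=|M_t^{\otimes k}T_k| .
\]
We write $\nabla\Psi_t$ for the gradient of $M\mapsto\ip{\bar a_t,F(M)}$ at $M_t$.

The degree-$\ell$ part of $F$ is a finite sum of multilinear expressions in the columns of $M$. Lemma~\ref{lem:rf}(b) and Euler's identity therefore give
\begin{gather}
|\partial^jF(M)|\le CD^{-k/2}|M|^{k-j}\qquad(j=0,1,2),\label{eq:F}\\
|\ip{\nabla\Psi_t,M_t}-k\Psi_t|\le CD^{-1/2}\alpha_t|M_t|^k,\qquad|\Psi_t|\le C\alpha_t(S_t+D^{-1/2}).\label{eq:euler}
\end{gather}
In \eqref{eq:F}, derivatives are measured in operator norm. For the last bound, expand $M_t^{\otimes k}T_k$ in an orthonormal basis of the column space of $M_t$. Finally, the spectral theorem gives
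\begin{equation}\label{eq:semigroup}
\|\Phi(I-\eta\Sigma)^j\|_{op}\le(\eta(j+1))^{-1/2},\qquad\eta\sum_{j\ge0}\Sigma(I-\eta\Sigma)^{2j}\preceq I .
\end{equation}

\subsection{Removing the noise}

The noise in $h_t$ is initially much larger than the signal. The next lemma shows that it nevertheless exerts a smaller force on the linear layer.

\begin{lemma}\label{lem:noise}
With probability $1-o(1)$, for all $t\le n$ we have $\cR(f_t)=\|f^*\|^2-2\cE_t+o(1)$. Moreover, as long as $W$ is being updated,
\begin{equation}\label{eq:W}
W_{t+1}-W_t=\gamma(\nabla\Psi_t+\Xi_t)V^\top(I-W_t^\top W_t)+\gamma Z_t+R_t .
\end{equation}
Here the $Z_t$ are martingale differences with $|Z_t|\le\Lambda\sqrt d$ and $|Z_tV|\le\Lambda$, and
\[
|\Xi_t|\le\Lambda d^{-1/10}\rho^k|M_t|^{k-1},\qquad|R_t|\le\Lambda\gamma^2d,\qquad|R_tV|\le\Lambda\gamma^2d\,(|M_t|+\rho).
\]
\end{lemma}

\begin{proof}
Call a quantity negligible if it is $O(d^{-20k})$. Given the past, $z_t=W_tx_t$ is standard Gaussian and independent of $\zeta_t=(I-W_t^\top W_t)x_t$. Let $P_t=\Pi\Phi a_t$.

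\emph{Truncation.} Call sample $t$ good if
\[
|y_t|,\ |V^\top\zeta_t|,\ |\phi(z_t)|,\ |P_t(z_t)|,\ |\nabla P_t(z_t)|\le\Lambda,\qquad|x_t|\le2\sqrt d,
\]
and $h_t,\nabla h_t$ are within $d^{-30k}$ of $P_t,\nabla P_t$ at $z_t$. Stop at the first bad sample, or when $\|\Phi a_t\|>\log d$.

Until then, each step changes each $a_j$ by at most $dK^{-1/2}$. So $|a_j|\le d^{k+1}K^{-1/2}$, and each $(u_j,b_j)$ has moved by at most $d^{3k}/K$. At $z_t$, a unit and its initial version are thus in different activation states with probability $O(d^{4k}/K)$. By Markov's inequality, Lemma~\ref{lem:rf}(a) and hypercontractivity, the next sample is bad with probability $O(d^{-60k})$.

On a good sample, the update directions of $a$ and $W$ equal, up to negligible terms,
\[
(y_t-P_t(z_t))\phi(z_t)\qquad\text{and}\qquad G_t=(y_t-P_t(z_t))\nabla P_t(z_t)\zeta_t^\top .
\]
Multiply these by the indicator of a good sample, which changes their conditional means negligibly. Then center them, and call the results $\nu_t$ and $Z_t$. Set both to zero after the stopping time. The bounds on $Z_t$ follow. Also $|\nu_t|\le\Lambda$, and the conditional covariance of $\nu_t$ is at most $\Lambda\Sigma$.

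\emph{Means.} By \eqref{eq:mehler} and Lemma~\ref{lem:rf}(a), the first direction has mean $F(M_t)-\Sigma a_t$, up to a negligible term. In $G_t$, the term $P_t\nabla P_t\zeta_t^\top$ has mean zero by independence. This is why the correlation loss behaves in the same way. In the remaining term we may replace $y_t$ by $g_{\le p}(V^\top x_t)$, where $g_{\le p}$ is the Hermite truncation of $g$ at degree $p$. Integrating by parts in $\zeta_t$ gives the mean
\[
\E\big[\nabla P_t(z_t)\nabla g_{\le p}(V^\top x_t)^\top\big]V^\top(I-W_t^\top W_t).
\]
Since $\partial_i\ip{B,H_\ell}=\sqrt\ell\,\ip{B(e_i,\cdot),H_{\ell-1}}$, the expectation is the gradient of $M\mapsto\ip{P_t,f_M}=\ip{a_t,F(M)}$ at $M_t$. It equals $\nabla\Psi_t+\Xi_t$, where $\xi_t=a_t-\bar a_t$ and $\Xi_t$ is the gradient of $\ip{\xi_t,F(M)}$.

The update direction $G$ satisfies $GW^\top=0$, so $\orth(W+\gamma G)=(I+\gamma^2GG^\top)^{-1/2}(W+\gamma G)$. The first factor is within $\Lambda\gamma^2d$ of $I$. This proves \eqref{eq:W} and the bounds on $R_t$.

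\emph{Noise in the outer weights.} Up to a term of size $O(nd^{-20k})$,
\[
\xi_t=\eta\sum_{s<t}(I-\eta\Sigma)^{t-1-s}\nu_s .
\]
For fixed $t$, the sum defining $\Phi\xi_t$ is a martingale with increments at most $\Lambda\eta$. By \eqref{eq:semigroup}, its total variance is at most $\Lambda\eta\tr\Sigma$. Hence $\|\Phi\xi_t\|\le\Lambda\sqrt\eta=o(1)$. Also $\|\Phi\bar a_t\|\le C\sqrt{C_0}$ by \eqref{eq:F} and \eqref{eq:semigroup}. So the process does not stop before time $n$, and the formula for $\cR(f_t)$ follows.

In the same way, \eqref{eq:mart} with $x=CD$ gives $|\ip{\xi_t,w}|\le\Lambda D|w|$ for any fixed $w\in\R^K$. Apply this to $w=\Phi^*\ip{w_1\otimes\dots\otimes w_\ell,H_\ell}$. Take a union bound over $t$, over $\ell\le p$, and over $w_i$ in a $\frac1{2p}$-net of the sphere. By Lemma~\ref{lem:rf}(b), the resulting $\ell$-linear form has norm at most $\Lambda D^{1-\ell/2}$. Thus $|\Xi_t|\le\Lambda D^{1-k/2}|M_t|^{k-1}$, and \eqref{eq:num} finishes the proof.
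\end{proof}

Multiplying \eqref{eq:W} by $V$ gives
\begin{equation}\label{eq:M}
M_{t+1}-M_t=\gamma(\nabla\Psi_t+\Xi_t)(I-M_t^\top M_t)+\gamma Z_tV+R_tV .
\end{equation}

\subsection{Periods in which the overlap barely moves}

\begin{lemma}\label{lem:frozen}
Let $s<t$, $\tau=\lambda(t-s)$ and $m=|M_s|^k$. Suppose $|M_i-M_s|\le\vartheta|M_s|$ for $s\le i\le t$, where $\vartheta\le1$. Then $\alpha_t\le\alpha_s+C\tau m$, and for every $\beta\in[0,1]$,
\[
\cE_t\ge\max\Big\{\cE_s,\ \big(\beta-\tfrac{\beta^2}2\big)S_s^2-o(\beta m^2)-C\frac{\beta^2m^2+\alpha_s^2}{\tau}\Big\}-C\vartheta m(\alpha_s+\tau m).
\]
\end{lemma}

\begin{proof}
The bound on $\alpha_t$ follows from \eqref{eq:F}. Starting from $\bar a_s$, let $\tilde a$ be the result of $t-s$ gradient steps of size $\eta$ on the concave function $\tilde\cE(a)=\ip{a,F(M_s)}-\frac12\|\Phi a\|^2$. Gradient ascent is monotone, and for every $a^*$ it satisfies
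\[
\tilde\cE(\tilde a)\ge\tilde\cE(a^*)-\frac{|a^*-\bar a_s|^2}{2\eta(t-s)} .
\]
Take $a^*$ from Lemma~\ref{lem:rf}(c) for $P=\beta\ip{M_s^{\otimes k}T_k,H_k}$. Since $\|f_{M_s}\|\le Cm$, this shows that $\tilde\cE(\tilde a)$ is at least the stated maximum.

By \eqref{eq:F}, $|F(M_i)-F(M_s)|\le C\vartheta mD^{-k/2}$. Together with \eqref{eq:semigroup}, this gives
\[
|\bar a_t-\tilde a|\le C\vartheta\tau mD^{k/2},\qquad\|\Phi(\bar a_t-\tilde a)\|\le C\vartheta\sqrt\tau\,m,\qquad\|\Phi\tilde a\|\le\alpha_s/\sqrt\tau+C\sqrt\tau\,m .
\]
Hence $|\cE_t-\tilde\cE(\tilde a)|\le C\vartheta m(\alpha_s+\tau m)$.
\end{proof}

\subsection{Growth of the overlap}

Once the overlap grows, $W$ moves faster than the outer weights can follow, so no separation of time scales is available. We instead combine a balancedness estimate, as in \cite{DHL}, with a monotone ratio of the kind used in \cite{Levine,LL}. Both are adapted to the Grassmannian by measuring the overlap with
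\[
N_t=-\log\det(I-M_t^\top M_t).
\]
In terms of the eigenvalues $\mu_i$ of $M_t^\top M_t$, elementary inequalities give
\begin{equation}\label{eq:N}
1-e^{-N_t}\le|M_t|^2\le N_t,\qquad\sum_i\frac{\mu_i}{1-\mu_i}\le e^{N_t}-1 .
\end{equation}

\begin{lemma}\label{lem:growth}
There is a constant $C_1$ such that for all fixed $N_*\ge1$ and $C_0>C_1$, the following hold with probability $1-o(1)$. The first time $t_1$ with $N_t\ge N_*$ is at most $C_1/\lambda$, and $N_{t_1}=N_*+o(1)$. For all $t\le t_1$ with $|M_t|>2|M_0|$,
\begin{equation}\label{eq:growth}
\alpha_t\le\chi\sqrt{N_t},\qquad\cE_t\ge c\chi(1-e^{-N_t})^{(k+1)/2}.
\end{equation}
If $N_*=1$, then also $\sum_{s<t}\gamma|\nabla\Psi_s+\Xi_s|\le C|M_t|$ for all $t\le t_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the start.} Let $t_0=\lceil\theta/\lambda\rceil$ for a small constant $\theta$. While $t\le t_0$ and $|M_t|\le2|M_0|$, we have $\alpha_t\le C\theta\rho^k$ and $|\nabla\Psi_t|\le C\theta\rho^{2k-1}$. By \eqref{eq:num}, the terms $\Xi_t$, $Z_t$ and $R_t$ in \eqref{eq:M} contribute $o(\rho)$ in total. So $|M_t-M_0|\le C\theta^2\rho$ up to time $t_0$. Lemma~\ref{lem:frozen} with $s=0$ and $\beta=c\theta$ then gives $\cE_{t_0}\ge(c\theta-C\theta^3)\rho^{2k}$. Define
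\[
X_t=\log\frac{\cE_t}{\chi(1-e^{-N_t})^{(k+1)/2}},\qquad Y_t=\log\frac{k\alpha_t^2}{\chi^2N_t} .
\]
Fixing $\theta$ small enough, we get $X_{t_0}\ge-C$ and $Y_{t_0}\le0$.

\emph{Step 2: a stopping time.} Follow the process from $t_0$ for as long as $t<n$ and
\begin{equation}\label{eq:boot}
N_{t_0}/2\le N_t<N_*,\qquad X_t\ge X_{t_0}-1,\qquad Y_t\le\sqrt\eta .
\end{equation}
We drop the index $t$ and write $\Delta$ for a one-step increment. In Steps 2--4, the constants in $\asymp$ and $\lesssim$ may depend on $N_*$, but not while $N\le1$. By \eqref{eq:N}, $|M|^2\asymp N$, and so
\[
\chi|M|^{k+1}\lesssim\cE\le\Psi\lesssim\alpha|M|^k\lesssim\chi|M|^{k+1}.
\]
All these quantities are therefore comparable, and $\alpha\asymp\chi|M|\gtrsim\rho^k$. It follows from \eqref{eq:F}, \eqref{eq:euler} and Lemma~\ref{lem:noise} that
\[
|\nabla\Psi|\lesssim\Psi/|M|,\qquad|\Xi|=O(\eta\Psi/|M|),\qquad\ip{\nabla\Psi,M}=(1+O(\eta))k\Psi .
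\]
The natural growth rate is
\[
\omega=\gamma\Psi/N\asymp\lambda(|M|/\rho)^{k-1},
\]
and $\omega=O(1/d)$ by \eqref{eq:num}.

Call a sequence \emph{small} if its sum over every time interval is $O(\Lambda\eta)$. By \eqref{eq:num} and \eqref{eq:mart}, sequences bounded by $\Lambda\gamma^2d$ are small, and so are martingale differences bounded by $\Lambda\gamma/\rho$. The last two terms of \eqref{eq:M} are thus small when paired with a predictable matrix of norm $O(1/|M|)$. Likewise $|\Delta M|^2/|M|^2=O(\eta\omega)+\text{small}$.

\emph{Step 3: one-step estimates.} The gradient of $N$ is $2M(I-M^\top M)^{-1}$. Its inner product with the drift in \eqref{eq:M} is $2\gamma\ip{M,\nabla\Psi+\Xi}$. Taylor's formula gives
\begin{align}
\Delta\log N&=2k\omega+O(\eta\omega)+\text{small},\label{eq:g1}\\
\Delta\log(1-e^{-N})&=\frac{2k\gamma\Psi}{e^N-1}+O(\eta\omega)+\text{small}.\label{eq:g2}
\end{align}
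Next, $\ip{\Gamma,\bar a}=\Psi-2Q$ and $|\Gamma|^2\le2|F|^2+8Q$. Hence $\Delta\alpha^2\le2\lambda\Psi+C\lambda^2|M|^{2k}$, which gives
\begin{equation}\label{eq:g3}
\Delta\log\alpha^2\le2k\omega e^{-Y}+O(\eta\omega).
\end{equation}

For the energy we have the identity
\[
\Delta\cE=\eta|\Gamma|^2-\tfrac12\eta^2\ip{\Gamma,\Sigma\Gamma}+\ip{\bar a,\Delta F}+\eta\ip{\Gamma,\Delta F}.
\]
The last term is at least $-\eta^2|\Gamma|^2-|\Delta F|^2$. Using \eqref{eq:F} and $D^{-k}\le\chi$, we obtain
\[
\Delta\cE\ge(1-2\eta)\eta|\Gamma|^2+\ip{\nabla\Psi,\Delta M}-O\big(\cE|\Delta M|^2/|M|^2\big).
\]
Cauchy--Schwarz and \eqref{eq:N} bound the two main terms:
\[
\eta|\Gamma|^2\ge\frac{\lambda(\Psi-2Q)^2}{\alpha^2}\ge e^{-Y}\frac{k\gamma(\Psi-2Q)^2}{e^N-1},\qquad
\ip{\nabla\Psi,\nabla\Psi(I-M^\top M)}\ge\frac{\ip{\nabla\Psi,M}^2}{e^N-1}.
\]
Since $k+1\ge4$, we have $(\Psi-2Q)^2+k\Psi^2\ge(k+1)\Psi^2-4\Psi Q\ge(k+1)\Psi\cE$. Divide by $\cE$, and apply $\log(1+x)\ge x-x^2$ to the resulting lower bound, which is $o(1)$. This gives
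\begin{equation}\label{eq:g4}
\Delta\log\cE\ge\frac{k(k+1)\gamma\Psi}{e^N-1}-O(\sqrt\eta\,\omega)+\text{small}.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:g1}, $\log N$ never falls by more than $o(1)$, and $\sum_t\omega_t=O(\log d)$. The main terms of \eqref{eq:g2} and \eqref{eq:g4} cancel in $X$, so $X_t\ge X_{t_0}-\Lambda\sqrt\eta$. By \eqref{eq:g1} and \eqref{eq:g3}, we always have $\Delta Y\le O(\omega)+\text{small}$, and $\Delta Y\le O(\eta\omega)+\text{small}$ whenever $Y\ge0$. Summing from the last time at which $Y\le0$ gives $Y_t\le\Lambda\eta$. So the only condition in \eqref{eq:boot} that can fail is $N_t<N_*$, and \eqref{eq:growth} follows.

By \eqref{eq:g1}, $\sum\omega_t\le C$ over each doubling of $N$. While $N\le1$, the $j$th doubling therefore takes at most $C2^{-j(k-1)/2}/\lambda$ steps, and these times sum to at most $C/\lambda$. The passage from $1$ to $N_*$ takes $O(\chi/\lambda)=o(1/\lambda)$ steps. This bounds $t_1$. Finally $\gamma|\nabla\Psi+\Xi|\lesssim\omega|M|$, and the steps before $t_0$ contribute at most $C\rho$. Summing over the doublings proves the last claim.
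\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

We choose $C_0$ large and then $N_*$ large. We first show that the overlap stays close to its value at $t_1$.

Let $\vartheta=1/N_*$, and consider $t\ge t_1$ for as long as $|M_t-M_{t_1}|\le\vartheta|M_{t_1}|$. Put $\tau=\lambda(t-t_1)$ and $\bar\alpha=\chi\sqrt{N_*}+\tau$. Apply Lemma~\ref{lem:frozen} with $s=t_1$, where now $S_s\asymp m\asymp1$. By \eqref{eq:growth}, $\alpha_t\le C\bar\alpha$.

The maximum in that lemma is at least $c\bar\alpha/(C_0\sqrt{N_*})$. Indeed, if $\tau\le C'\chi\sqrt{N_*}$ for a large constant $C'$, we use $\cE_{t_1}\ge c\chi$. Otherwise we take $\beta=c\min\{1,\tau\}$, which gives at least a constant times $\min\{1,\tau\}$. The error term is at most $C\bar\alpha/N_*$. So for $N_*$ large,
\[
\Psi_t\ge\cE_t\ge\frac{c\bar\alpha}{C_0\sqrt{N_*}} .
\]
Let $U_t=\nabla\Psi_t+\Xi_t$. Since $|\Xi_t|=o(\chi)$, we have $|U_t|\le C\bar\alpha$, and \eqref{eq:euler} gives $\ip{U_t,M_t}\ge\Psi_t$. Hence $|U_t|\le CC_0\sqrt{N_*}\ip{U_t,M_t}$.

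By \eqref{eq:M} and \eqref{eq:num}, up to and including the exit time,
\[
2\gamma\sum_{t_1\le s<t}(1-|M_s|^2)\ip{U_s,M_s}\le|M_t|^2-|M_{t_1}|^2+o(1)\le e^{-N_*}+o(1).
\]
Using \eqref{eq:M} again, $|M_t-M_{t_1}|\le CC_0\sqrt{N_*}e^{-N_*}+o(1)<\vartheta/2$. So there is no exit up to time $n$, and $|M_n|\ge1-2/N_*$. Lemma~\ref{lem:frozen} with $\beta=1$ now gives
\[
\cE_n\ge\tfrac12|T_k|^2(1-e^{-N_*})^k-\frac{C}{C_0-C_1}-\frac{CC_0}{N_*}-o(1).
\]
Lemma~\ref{lem:noise} turns this into the claimed risk bound. \qed

\subsection{Proof of Corollary~\ref{cor:deep}}

After one run, $(Wx,y)$ is a single-index model in dimension $D$. By \eqref{eq:mehler}, its coefficients are $|Wv|^\ell T_\ell$. The constants in Theorem~\ref{thm:single} depend on the model only through $k$, the tail bound and a lower bound on $|T_k|$, so the theorem applies again.

Choose $\ell$ with $\sum_{i>\ell}|T_i|^2\le\varepsilon^2/4$, and then $J$ with $(\kappa/k)^J\ell<1$. Choose the accuracy of each run so that the product $\mu$ of the $J$ overlaps satisfies $(1-\mu^{2\ell})\|g\|^2\le\varepsilon^2/4$. Then some polynomial of degree $\ell$ in the output of the last linear layer has excess risk at most $\varepsilon^2/2$. That output has dimension at most $d^{1/\ell}$. So Lemma~\ref{lem:rf}(c) approximates the polynomial with $|a^*|^2=O(d)$, and Lemma~\ref{lem:outer} finishes the proof with $\tilde O(d)$ further samples. \qed

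\subsection{Proof of Theorem~\ref{thm:multi}}

Take $N_*=1$ and $C_0=C_1+1$, and let $t_2$ be the time at which $W$ is frozen. Up to $t_2$ we have $|M_t|\le|M_0|+|W_t-W_0|\le\frac12+o(1)$, and so $N_t<1$. By Lemma~\ref{lem:growth}, $t_2\le C_1/\lambda$.

Sum \eqref{eq:W} up to $t_2$. By \eqref{eq:num}, the terms $\gamma Z_t$ and $R_t$ contribute $O(\Lambda\sqrt\eta)$. The last claim of Lemma~\ref{lem:growth} then gives $\frac12\le C|M_{t_2}|+o(1)$. So \eqref{eq:growth} yields $\Psi_{t_2}\ge c\chi\ge c\alpha_{t_2}$, and \eqref{eq:euler} yields $S_{t_2}\ge c$.

Apply Lemma~\ref{lem:frozen} with $s=t_2$, $t=n$, $\vartheta=0$ and $\beta$ a small constant. Since $\tau\ge1$ and $\alpha_{t_2}=o(1)$, it gives $\cE_n\ge c$. Lemma~\ref{lem:noise} concludes. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\emph{Step 1: the initial network.} Let $\tilde h=\pm d^{2k}h$, with the sign from \eqref{eq:init}. Every smooth $\sigma$ supported in $[-B,B]$ satisfies $\E_b[2B\sigma''(-b)[t+b]_+]=\sigma(t)$. So, given $e$, the mean of $\tilde h(z)$ is $\delta^{-k}\E_u\sigma(u\cdot z)$. Here $u\cdot z\sim\cN(\delta e\cdot z,|z|^2/d)$. Without the cutoff $\psi$, the generating function of the Hermite polynomials evaluates this mean as
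\[
P(z)=\sum_{j\le k/2}c_{k,j}\big(\delta^2(|z|^2-d)\big)^j(e\cdot z)^{k-2j},\qquad c_{k,j}=\frac{k!}{2^jj!(k-2j)!}.
\]
On $\mathcal Z=\{z:|z|\le2\sqrt d,\ \delta|e\cdot z|\le B/4\}$, the cutoff changes the gradient by $d^{-\omega(1)}$.

Each coordinate of $\nabla\tilde h(z)$ is an average, over $(u_j,b_j)$, of a fixed function times the indicator of a halfspace. By the maximal inequality for VC classes \cite[Theorems 2.6.7 and 2.14.1]{VW}, its expected uniform deviation is at most $\Lambda\delta^{-k}\sqrt{d/K}$. Hence, with probability $1-o(1)$,
\[
|\nabla\tilde h-\nabla P|\le d^{-k}\qquad\text{and}\qquad|h|\le d^{-k}\qquad\text{on }\mathcal Z .
\]

\emph{Step 2: one step of SGD.} Put $\gamma=\eta\delta^{k-2}/d$ and $\Delta_t=1+|W_t-I|$. Before training of $W$ stops, $\Delta_t\le2/\delta$. Except with probability $d^{-\omega(1)}$, the point $z=W_tx_t$ has both $|e\cdot z|$ and $\big||z|-\sqrt d\big|$ at most $\Delta_t\log d$. Then $z\in\mathcal Z$ and $|\nabla P(z)|\le\Lambda\Delta_t^{k-1}$.

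The polynomial $P$ has degree $k$, and $y$ is orthogonal to all polynomials of lower degree. So for every matrix $W$,
\[
\pm\E[yP(Wx)]=\mu\Psi(Wv),\qquad\Psi(m)=\sum_jc_{k,j}(\delta|m|)^{2j}(e\cdot m)^{k-2j},\qquad\mu=\pm\sqrt{k!}\,T_k .
\]
After truncating as in Lemma~\ref{lem:noise}, we obtain
\begin{equation}\label{eq:Wopt}
W_{t+1}-W_t=\gamma\mu\nabla\Psi(m_t)v^\top+\gamma Z_t+O(\gamma\Lambda d^{1/2-k}\Delta_t^{k-1}),\qquad m_t=W_tv .
\end{equation}
The $Z_t$ are martingale differences with $|Z_t|\le\Lambda\sqrt d\,\Delta_t^{k-1}$ and $|Z_tv|\le\Lambda\Delta_t^{k-1}$.

\emph{Step 3: the drift.} With probability $1-o(1)$, $\sqrt d\,|e\cdot v|$ lies between $1/\log d$ and $\log d$. If $k$ is odd, replace $v$ by $-v$ if needed so that $\mu>0$, and put $s_t=e\cdot m_t+\delta$. If $k$ is even, then $\mu>0$ by assumption. In that case replace $v$ by $-v$ if needed so that $e\cdot v>0$, and put $s_t=e\cdot m_t$. Suppose that
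\begin{equation}\label{eq:boot2}
s_t\ge s_0/2\qquad\text{and}\qquad|W_t-I-s_tev^\top|\le(1+s_t)/4 .
\end{equation}
Then $\Delta_t\asymp|m_t|\asymp1+s_t$, and $|e\cdot m_t|+\delta|m_t|\asymp s_t+\delta$. Differentiating $\Psi$ gives $\nabla\Psi(m_t)=\alpha_te+\beta_tm_t$, where
\[
\alpha_t\asymp s_t(s_t+\delta)^{k-2},\qquad|\beta_t|\le C\delta^2(s_t+\delta)^{k-2}.
\]
For the lower bound on $\alpha_t$, note that all its terms are nonnegative, and that $s_t\ge\delta/4$ when $k$ is odd.

\emph{Step 4: doubling.} Consider an epoch that starts at $s_t=s$ and ends when $s_t$ leaves $(s/2,2s)$. Here $d^{-1/2}/\log d\le s\le C/\delta$. Let $n_s=C'/(\gamma(s+\delta)^{k-2})$ for a large constant $C'$. Over at most $n_s$ steps, the terms of \eqref{eq:Wopt} contribute as follows.
\begin{itemize}
\item The martingale changes $W$ by at most
\[
\Lambda\gamma\sqrt{dn_s}\,(1+s)^{k-1}\le\Lambda\sqrt\eta\,(1+s)\Big(\frac{\delta(1+s)^2}{s+\delta}\Big)^{(k-2)/2}\le\Lambda\sqrt\eta\,(1+s).
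\]
Its effect on $s_t$ is smaller by a factor $\sqrt d$, and hence is at most $\Lambda\sqrt\eta\,s$.
\item The term $\beta_tm_t$ changes $W$ by $O(\delta^2(1+s))$ and $s_t$ by $O(\delta^2s)$.
\item The last term changes both by at most $\Lambda d^{-3k/4}(1+s)\le d^{-2}(1+s)$.
\item The term $\alpha_te$ increases $s_t$ by an amount of order $\gamma s(s+\delta)^{k-2}=o(s)$ per step. It leaves $W_t-I-s_tev^\top$ unchanged.
\end{itemize}
So $s_t$ doubles within $n_s$ steps, unless training of $W$ stops first. There are $O(\log d)$ epochs. The errors therefore add up to $|W_t-I-s_tev^\top|\le\Lambda\sqrt\eta\,(1+s_t)$, which maintains \eqref{eq:boot2}. The number of steps is at most
\[
\frac{C\log d}{\gamma\delta^{k-2}}=\frac{Cd^{k/2}\log d}{\eta},
\]
and at the end $W=I+\delta^{-1}(ev^\top+E)$ with $|E|=o(1)$.

\emph{Step 5: the outer weights.} Fix $\varepsilon>0$ and let $G\sim\cN(0,1)$. Polynomials are dense in $L^2$, and Gaussian convolution is a bijection on polynomials. After a cutoff, we obtain a smooth compactly supported $\sigma_*$, independent of $d$, with $\|\E\sigma_*(\cdot+G)-g\|\le\varepsilon$.

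Let $a_j^*=2B\sigma_*''(-b_j)/\sqrt K$, so that $|a^*|=O(B)$. The argument of Step 1 controls the gradient of the corresponding network uniformly, and Chebyshev's inequality controls its value at $z=0$. So this network is within $d^{-k}(1+|z|)$ of $\E\sigma_*(\delta e\cdot z+|z|G/\sqrt d)$.

At $z=Wx$ we have $\delta e\cdot z-v\cdot x\to0$ and $|z|/\sqrt d\to1$ in $L^2$. Since $\sigma_*$ is Lipschitz, the excess risk of $a^*$ is at most $\varepsilon^2+o(1)$. Finally, $K^{-1}\sum_ju_ju_j^\top\preceq\delta^2ee^\top+2I/d$ with probability $1-o(1)$, so the features satisfy the hypotheses of Lemma~\ref{lem:outer}. As $\varepsilon$ is arbitrary, that lemma gives $\cR\to0$ in probability. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a unit, and let $n=\lfloor d^{k-1}/\log^Cd\rfloor$. Every exceptional event below has probability $d^{-\omega(1)}$, so we may take a union bound over units. Let $\mathcal F_t$ be generated by the past and by $\hat u_t\cdot x_t$, and let $m_t=V^\top\hat u_t$. We stop when $|m_t|>\Lambda_0/\sqrt d$ or $|\hat u_t\cdot x_t|>\log d$. The polylogarithmic factor $\Lambda_0$ is chosen in Step 3, and until then no $\Lambda$ depends on it.

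\emph{Step 1: conditional means.} Let $\varphi$ be a square-integrable function of $(V^\top x_t,y_t)$, with $\E[\varphi\mid V^\top x_t]=\sum_\ell\ip{B_\ell,H_\ell}$. As in \eqref{eq:mehler},
\[
\E[\varphi\mid\mathcal F_t]=\sum_\ell\ip{B_\ell,m_t^{\otimes\ell}}H_\ell(\hat u_t\cdot x_t).
\]
The three-term recurrence gives $|H_\ell(s)|\le(1+|s|)^\ell$. So the $\ell$th term is at most $\|\varphi\|(2\Lambda_0\log d/\sqrt d)^\ell$.

It follows that $\PP(|y_t|\ge c\mid\mathcal F_t)\ge c$. It also follows that truncating $y_t$ and $V^\top x_t$ at $\Lambda$ changes conditional means by $d^{-\omega(1)}$. Let $\chi_t$ be $\hat u_t\cdot P_tx_t$ or a coordinate of $V^\top P_tx_t$. The expansions of $y$ and $yV^\top x$ start at degree at least $k-1$. So for $C$ large,
\[
|\E[y_t\chi_t\mid\mathcal F_t]|\le n^{-1/2}.
\]

\emph{Step 2: a self-normalized bound.} Let $b_t$ be $\mathcal F_t$-measurable with $|b_t|\le\exp(d^{O(1)})$. Put $c_t=b_t(y_t-o_t)$ and $\sigma_t^2=1/d+\sum_{s<t}c_s^2$. We claim that
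\begin{equation}\label{eq:self}
\Big|\sum_{s<t}c_s\chi_s\Big|\le\Lambda\sigma_t\qquad\text{for all }t\le n .
\end{equation}
For $\theta=2^j/\sqrt d$, let $\omega_s=\min\{b_s^2/\theta^2,1\}$ and $I_s=\mathbf 1\{|y_s|\ge c\}$. The process $\exp\sum_{s<t}(c\omega_s/2-\omega_sI_s)$ is a supermartingale. So $\frac c2\sum_{s<t}\omega_s\le\sum_{s<t}\omega_sI_s+\log^2d$ for all $t$. If $\sigma_t\le\theta$, then $\sum_{s<t}\omega_sI_s=O(1)$, and hence $\sum_{s<t}\omega_s\le C'\log^2d$.

Consider the centered sum of $b_sy_s\chi_s$ over the steps with $|b_s|\le\theta$, stopped before $\sum\omega_s$ exceeds $C'\log^2d$. By \eqref{eq:mart}, it stays below $\Lambda\theta$. Take a union bound over the polynomially many relevant $j$. For a given $t$, choose $\theta\in[\sigma_t,2\sigma_t]$.

There are at most $C'\log^2d$ steps with $|b_s|>\theta$, and by Cauchy--Schwarz they contribute at most $\Lambda\sigma_t$. On the other steps, $\sum|b_s|\le\Lambda\theta\sqrt n$. So the conditional means and the terms $o_s$ contribute at most $\Lambda\theta$. This proves \eqref{eq:self}.

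\emph{Step 3: the overlap.} Write $\hat u_t=w_t/|w_t|$, where $w_0=\hat u_0$ and $w_{t+1}=w_t+c_tP_tx_t$ with $b_t=|w_t|\beta_t$. Each step multiplies $|w_t|$ by at most $\exp(2d)$, so Step 2 applies. It gives $|V^\top w_t|\le\Lambda\sigma_t$. Next,
\[
|w_t|^2=1+\sum_{s<t}c_s^2|P_sx_s|^2+2\sum_{s<t}c_s|w_s|\,\hat u_s\cdot P_sx_s .
\]
The first two terms together lie between $d\sigma_t^2/2$ and $2d\sigma_t^2$. By \eqref{eq:self} with $|w_s|b_s$ in place of $b_s$, the third is at most $\Lambda\sigma_t\max_{s\le t}|w_s|$ in absolute value. This gives first $\max_{s\le t}|w_s|\le2\sqrt d\,\sigma_t$, and then $|w_t|\ge\sqrt d\,\sigma_t/2$. Thus $|m_t|\le\Lambda/\sqrt d$, up to and including the stopping time. Taking $\Lambda_0$ larger than this $\Lambda$ shows that the process does not stop.

\emph{Step 4: the risk.} The nonconstant part of $[u\cdot x+b]_+$ has norm at most $|u|$. The Hermite expansion therefore gives
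\[
\big|\E\big[y\,[u\cdot x+b]_+\big]\big|\le\|g\|\,|V^\top\hat u|^k\,|u| .
\]
Since $\cR(f)\ge\|f^*\|^2-2\E[yf]$, the risk bound follows. For stable SGD, \eqref{eq:regret} with $a^*=0$ holds even when the features change over time. It gives $|a_t|^2\le1+\sum_{s<t}y_s^2\le\Lambda n$. Hence the risk decreases by at most $\tilde O(\sqrt{n/d^k})=o(1)$. \qed

\end{document}
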